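# Radar Revisited: A Counterexample and a Short Proof of the Corrected Retrieval Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Radar (Hao et al., 2025) speeds up long-context decoding by ranking segments of the context with random features. Its main theorem states that the segment with the most attention is ranked first with high probability once its lead exceeds an explicit threshold. We show that **this theorem is false, so it cannot be proved at its published strength**. We then prove a corrected theorem for the unchanged algorithm, using one moment bound and two applications of Markov's inequality. For projection dimensions above an explicit bound, it gives the published statement with the norm bound $\zeta$ replaced by $2\zeta$. We also show that each change to the hypothesis is necessary. The published threshold itself becomes valid if the keys are centered and the features are trigonometric.

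## 1 Introduction

A Transformer compares each new query with every earlier key, so decoding slows down as the context grows. Radar (Hao et al., 2025) avoids most of these comparisons. It summarizes each segment of the context by averaging the positive random features of Choromanski et al. (2021), and it attends to the segments whose summaries score highest.

The guarantee behind this method is Theorem 2 of Hao et al. For a fixed input, it promises an error probability that is exponentially small in the number of features. Its proof passes through five lemmas, including an imported concentration inequality and a covariance calculation. We know of no other proof and no erratum. However, the features are lognormal, and the resulting estimator has no finite moment generating function (Likhosherstov et al., 2022).

In this paper, we first refute the theorem with an input that has only three distinct keys. A simpler proof must therefore concern a different statement. We keep the algorithm, the conclusion and the confidence level, and enlarge only the required gap. Our proof compares two segments directly and uses no concentration result beyond Markov's inequality. Two further examples show that none of our corrections can be dropped.

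## 2 Methodology

Section 2.1 fixes the notation and recalls the published claim. Section 2.2 gives the counterexample, and Section 2.3 states the corrected theorem.

### 2.1 Background

**Segment attention.** Fix a query $q\in\mathbb R^d$ and keys $k_1,\dots,k_{c^2}\in\mathbb R^d$, where $c\ge2$. The indices are split into segments $I_1,\dots,I_c$ of size $c$. Let $\zeta$ be the largest norm of these vectors, and write $x':=x/d^{1/4}$ and $\rho:=\zeta^2/\sqrt d$. Every scaled vector then has squared norm at most $\rho$. The attention $a_l$ of segment $l$ is defined by

$$
z:=\sum_i e^{q'^\top k_i'},\qquad w_i:=\frac{e^{q'^\top k_i'}}{z},\qquad a_l:=\sum_{i\in I_l}w_i .
$$

**Segment search.** Let $f_u(\omega):=\exp(\omega^\top u-\|u\|^2/2)$. Radar draws independent $\omega_1,\dots,\omega_n\sim\mathcal N(0,I_d)$ and uses the features $\phi(x):=n^{-1/2}(f_{x'}(\omega_j))_{j\le n}$. The score of segment $l$ is

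$$
\hat a_l:=\frac1c\sum_{i\in I_l}\phi(q)^\top\phi(k_i)=\frac1n\sum_{j=1}^n Z_l(\omega_j),
\qquad Z_l:=\frac1c\sum_{i\in I_l}f_{q'}f_{k_i'} .
$$

**Problem formulation.** Suppose that segment 1 has the most attention. We say that Radar *fails* if $\hat a_l>\hat a_1$ for some $l$. For $\delta\in(0,1)$, put

$$
\Delta:=a_1-\max_{l\ge2}a_l,\qquad L:=\log\frac{2(c-1)}{\delta}.
$$

Theorem 2 of Hao et al. claims that Radar fails with probability at most $\delta$ whenever

$$
\Delta\ \ge\ \frac1c\,e^{\rho}\sqrt{\frac{8L}{n}}. \tag{1}
$$

This is the meaning that their discussion and their Appendix C give the statement. Its notation allows two other readings, both without content. If the maximum in the gap includes segment 1, the hypothesis never holds. If "attention score" means $\hat a_l$, as in their Equation (6), the conclusion repeats the assumption.

### 2.2 The counterexample

**Proposition 1.** *Let $d,n\ge1$ and $c\ge1024$, and let $\Phi$ be the standard normal distribution function. There is an input that satisfies (1) with $\delta=2(c-1)e^{-nc/72}<500^{-n}$, on which Radar fails with probability at least*

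$$
\Phi\Big(\sqrt{(\log c)/8}\Big)^n>2^{-n}.
$$

*Proof.* Let $q'=re_1$, where $r=\sqrt{(\log c)/2}$ and $e_1$ is the first coordinate vector. Fill segment 1 with copies of $q$, segment 2 with $0$, and all other segments with $-q$. Then $e^\rho=\sqrt c$ and

$$
\Delta=\frac{\sqrt c-1}{\sqrt c+1+(c-2)/\sqrt c}\ \ge\ \frac{\sqrt c-1}{2\sqrt c+1}\ \ge\ \frac13 .
$$

The stated $\delta$ gives $L=nc/72$, so the right side of (1) equals $1/3$. Also, $\delta\le(2ce^{-c/72})^n<500^{-n}$ for $c\ge1024$.

With probability $\Phi(r/2)^n$, we have $\omega_j^\top e_1<r/2$ for every $j$. In that case each coordinate of $\phi(q)$ is smaller than the same coordinate of $\phi(0)$. All coordinates are positive, so $\hat a_1=\phi(q)^\top\phi(q)<\phi(q)^\top\phi(0)=\hat a_2$. ∎

For any fixed $n$, as $c\to\infty$, the promised failure probability tends to $0$ and the true one tends to $1$. The example also refutes (1) for unnormalized attention, since the gap is then at least $\sqrt c-1$.

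**Errors in the published proof.** Three steps in Hao et al. are invalid.

1. Their Lemmas 3 and 4 deduce two sub-Gaussian tails from a bound on one side of the variables. An average of $n$ independent copies of a lognormal variable exceeds its mean by $1$ with probability at least $e^{-O(\log^2 n)}$, because one large summand suffices.
2. The proof of their Lemma 8 bounds $(q'+k_i')^\top(q'+k_j')$ by $2\rho$, in our notation. This quantity can equal $4\rho$.
3. The last step replaces $a_1$ by its lower bound $1/c$ in a sufficient condition, where an upper bound is needed.

### 2.3 Theoretical justifications

Since $f_uf_v=e^{u^\top v}f_{u+v}$, rescaling $Z_l$ gives

$$
Y_l:=\frac cz\,Z_l=\sum_{i\in I_l}w_i\,f_{q'+k_i'}\ \ge 0 .
$$

Radar thus ranks the segments by $\sum_jY_l(\omega_j)$. We need just one fact about these variables.

**Lemma 2.** *For $\omega\sim\mathcal N(0,I_d)$ and every real $p\ge1$, we have $\mathbb E Y_l=a_l$ and $\mathbb E Y_l^p\le a_l^p\,e^{2\rho p(p-1)}$.*

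*Proof.* See Appendix A. ∎

The corrected guarantee follows from this lemma and holds for every $n$.

**Theorem 3.** *Let $T:=\sqrt{8\rho(L+\log n)}$. With probability at least $1-\delta$, we have $\hat a_1>\hat a_l$ for all $l\ge2$, provided that*

$$
\Delta\ \ge\ a_1\max\left\{e^{2\rho}\sqrt{\frac{8L}{n}},\ \ \frac{2L}{n}\,e^{T-2\rho}\right\}. \tag{2}
$$

**Corollary 4.** *If $n\ge L\exp(8\rho+8\sqrt{\rho L})$, the same conclusion holds whenever*

$$
\Delta\ \ge\ \frac1c\,\exp\!\left(\frac{(2\zeta)^2}{\sqrt d}\right)\sqrt{\frac{8\log(2(c-1)/\delta)}{n}} .
$$

*Proof.* Both statements are proved in Appendix B. ∎

Condition (2) differs from (1) in three ways, one for each error above. It has a second term, it has $e^{2\rho}$ in place of $e^\rho$, and it has $a_1$ in place of $1/c$. Both terms vanish as $n\to\infty$, so enough features still resolve any positive gap. For fixed $\rho$ and $\delta$, the lower bound on $n$ in Corollary 4 grows more slowly than any positive power of $c$.

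## 3 In-depth analyses

We now show that the corrections are forced by the algorithm, and then describe a variant for which (1) is valid. The proofs are in Appendix C.

**The effect of the norm.** The factor $e^{4\rho}$ in Corollary 4 has the best possible exponent, however large $n$ is required to be.

**Proposition 5.** *Let $d\ge2$, $\kappa<4$, $C>0$ and $\delta=0.1$. There are $\rho$ and $c$ such that, for every sufficiently large $n$, some input with these parameters has $\Delta\ge\frac Cc e^{\kappa\rho}\sqrt{L/n}$ and failure probability greater than $\delta$.*

We always have $a_1\le e^{2\rho}/c$, and the second term of (2) is $o(n^{-1/2})$ when $\rho,c,\delta$ are fixed. Hence, in the first term of (2), we can neither replace $a_1$ by $1/c$ nor lower the coefficient $2$ in the exponent.

**The effect of the heavy tail.** For a fixed input with $\Delta>0$ and any $\eta\in(0,1)$, condition (2) holds for large $n$ with $L=(1-\eta)\log^2n/(8\rho)$. The failure probability is therefore at most $\exp(-(1-o(1))\log^2n/(8\rho))$. This rate is optimal.

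**Proposition 6.** *Let $d,c\ge2$, $\rho>0$ and $0<b<8\rho$. Some fixed input with these parameters has $\Delta>0$ and failure probability at least $\exp(-(1+o(1))\log^2n/b)$ as $n\to\infty$.*

Thus the second term of (2) cannot be removed, and the constant $8$ in $T$ cannot be lowered. In particular, no factor depending only on $\rho,c,d$ can repair (1) for all $n$ and $\delta$.

**The effect of the features.** Consider the $2n$-dimensional trigonometric features (Rahimi & Recht, 2007; Choromanski et al., 2021)

$$
\psi(x):=n^{-1/2}e^{\|x'\|^2/2}\big(\cos\omega_j^\top x',\ \sin\omega_j^\top x'\big)_{j\le n}.
$$

**Proposition 7.** *Suppose that $\sum_ik_i=0$ and that Radar uses $\psi$ in place of $\phi$. Under (1), it fails with probability at most $\delta/2$.*

Subtracting the mean key leaves every $a_l$ unchanged. Here $\zeta$ is measured after centering, which can at most double it.

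## 4 Related work

**Random features for attention.** The algorithm, the retrieval problem and the union bound over competing segments come from Hao et al. (2025). Choromanski et al. (2021) introduced the positive features and computed their first two moments, and Lemma 2 is the same calculation for general $p$. Likhosherstov et al. (2022) pointed out the infinite moment generating function and obtained exponential tails by designing bounded positive features. Otsuka et al. (2026) proved that every unbiased feature construction has worst-case mean squared error exponential in the squared norm, with trigonometric features attaining the optimal order. The last three papers study the approximation of kernel values, whereas our bounds concern the ranking of segments.

**Heavy-tailed sums.** Treating large summands separately and applying an exponential bound to the rest is the method of Fuk & Nagaev (1971). Bakhshizadeh et al. (2020) show that it gives sharp results for many heavy-tailed distributions. The inequality $e^x\le1+x+x^2$ for $x\le1$ is a standard tool in Bernstein-type bounds, and Proposition 6 uses the classical "one big jump" argument. Proposition 7 follows the Hoeffding argument of Rahimi & Recht (2007). We claim none of these techniques as new. Our contributions are the counterexamples and the corrected guarantee with its short proof.

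## 5 Conclusion

The published retrieval guarantee for Radar is false. With a larger gap, the same conclusion follows from a moment bound and Markov's inequality, and each change to the gap is necessary. These are worst-case results, and they do not call into question the measurements reported by Hao et al.

## Reproducibility statement

No result depends on an experiment. All proofs appear in Section 2.2 and the appendices.

## A Essential lemma

*Proof of Lemma 2.* The Gaussian identity $\mathbb E e^{\omega^\top u}=e^{\|u\|^2/2}$ gives $\mathbb E f_u^p=e^{p(p-1)\|u\|^2/2}$. Taking $p=1$ shows that $\mathbb EY_l=a_l$. Since $\|q'+k_i'\|^2\le4\rho$, the triangle inequality in $L^p$ gives

$$
(\mathbb EY_l^p)^{1/p}\le\sum_{i\in I_l}w_i\,e^{2\rho(p-1)}=a_l\,e^{2\rho(p-1)}.\qquad∎
$$

## B The proof of Theorem 3

**Theorem 3 (restated).** *If $\Delta\ge a_1e^{2\rho}\sqrt{8L/n}$ and $\Delta\ge a_1(2L/n)e^{T-2\rho}$, where $T=\sqrt{8\rho(L+\log n)}$, then $\hat a_1>\max_{l\ge2}\hat a_l$ with probability at least $1-\delta$.*

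*Proof.* The hypotheses give $\Delta>0$, and hence $\rho>0$. Fix $l\ge2$ and set

$$
\lambda:=\frac{2L}{n\Delta},\qquad X_j:=\lambda\big(Y_l(\omega_j)-Y_1(\omega_j)\big).
$$

The $X_j$ are independent, and $\hat a_l\ge\hat a_1$ exactly when $\sum_jX_j\ge0$. Since $e^x\le1+x+x^2$ for $x\le1$, this event implies that

$$
\prod_{j=1}^n(1+X_j+X_j^2)\ge1\qquad\text{or}\qquad\max_jX_j>1 .
$$

We show that each alternative has probability at most $e^{-L}$.

*The product.* We have $\mathbb EX_j\le-\lambda\Delta=-2L/n$. By $Y_1Y_l\ge0$, Lemma 2 and the first hypothesis,

$$
\mathbb EX_j^2\le\lambda^2(\mathbb EY_l^2+\mathbb EY_1^2)\le2\lambda^2a_1^2e^{4\rho}\le L/n .
$$

The factors $1+X_j+X_j^2$ are positive and independent. Markov's inequality therefore bounds the probability of the first alternative by $(1-L/n)^n\le e^{-L}$.

*The maximum.* Since $\Delta\le a_1$ and $8L>1$, the first hypothesis gives $\log n\ge4\rho$. Hence $p:=T/(4\rho)\ge1$. The second hypothesis says that $\lambda a_1\le e^{2\rho-T}$. Using $X_j\le\lambda Y_l(\omega_j)$, Markov's inequality and Lemma 2, we get

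$$
\Pr(X_j>1)\le(\lambda a_1)^pe^{2\rho p(p-1)}\le e^{2\rho p^2-pT}=e^{-T^2/(8\rho)}=\frac{e^{-L}}n .
$$

Summing over $j$ bounds the probability of the second alternative by $e^{-L}$.

A union bound over the $c-1$ competing segments gives total probability at most $2(c-1)e^{-L}=\delta$. ∎

*Proof of Corollary 4.* Each $e^{q'^\top k_i'}$ lies in $[e^{-\rho},e^\rho]$, so $a_1\le e^{2\rho}/c$. The assumed gap therefore gives the first hypothesis of Theorem 3.

Let $N:=\log(n/L)\ge8\rho+8\sqrt{\rho L}$. Since $\log L\le L$,

$$
4T^2\le64\rho L+32\rho N\le(N-8\rho)^2+32\rho N=(N+8\rho)^2 .
$$

Thus $e^{T-2\rho}\le e^{2\rho}\sqrt{n/L}$, and the second term of (2) is at most the first. ∎

## C Additional proofs

*Proof of Proposition 5.* Take $r\ge2$, $c=\lceil e^{2r^2}\rceil$ and $q'=re_1$. Let the scaled keys be $(r-1+\epsilon_n)e_1$ in segment 1, $(r-1)e_1+e_2$ in segment 2, and $-q'$ elsewhere. Write $m_l:=\mathbb EZ_l$, so that $m_2=e^{r(r-1)}$ and $m_1=m_2e^{r\epsilon_n}$. Set

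$$
v:=m_2\,e^{(2r-1)^2/2}\sqrt{e-1}\ \ge\ e^{3r^2-3r},
$$

and choose $\epsilon_n>0$ so that $m_1-m_2=v/\sqrt n$. Then $\epsilon_n\to0$. Once $\epsilon_n\le1$, we have $\rho=r^2$ and $\sum_lm_l\le2e^{r^2}+ce^{-r^2}\le3ce^{-r^2}$. Therefore

$$
\Delta=\frac{m_1-m_2}{\sum_lm_l}\ \ge\ \frac{e^{4r^2-3r}}{3c\sqrt n}.
$$

Since $L\le\log20+2r^2$ and $\kappa<4$, fixing $r$ large enough gives the required gap.

Let $Z_0$ be $Z_1$ with $\epsilon_n$ replaced by $0$. Writing $g_i:=\omega^\top e_i$, we find that

$$
Z_2-Z_0=m_2\,e^{(2r-1)g_1-(2r-1)^2/2}\big(e^{g_2-1/2}-1\big)
$$

has mean $0$ and variance $v^2$. Now decompose

$$
\sqrt n\,(\hat a_2-\hat a_1)=\frac1{\sqrt n}\sum_j(Z_2-Z_0)(\omega_j)-\frac1{\sqrt n}\sum_j(Z_1-Z_0)(\omega_j).
$$

The first term converges in distribution to $\mathcal N(0,v^2)$ by the central limit theorem. The subtracted term has mean $v$ and variance $\operatorname{Var}(Z_1-Z_0)$, which tends to $0$ by dominated convergence. Hence $\Pr(\hat a_2>\hat a_1)\to\Phi(-1)>0.15$. ∎

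*Proof of Proposition 6.* Choose $q$ and $k$ with $\|q'\|^2=\|k'\|^2=\rho$ and $\|q'+k'\|^2=b/2$. Fill segment 1 with $q$ and all other segments with $k$. Since $b<8\rho$, we have $k\ne q$ and so $\Delta>0$.

The vectors $q'+k'$ and $q'-k'$ are nonzero and orthogonal. Thus $U:=\omega^\top(q'+k')$ and $V:=\omega^\top(q'-k')$ are independent nondegenerate Gaussians. Moreover, $Z_2-Z_1=e^{U-\rho}(1-e^V)$ and $\mathbb EZ_1=e^\rho$. Consider the three independent events

$$
U(\omega_1)>2\rho+\log(4n),\qquad V(\omega_1)\le-\log2,\qquad\sum_{j\ge2}Z_1(\omega_j)\le2ne^\rho .
$$

The first two give $(Z_2-Z_1)(\omega_1)>2ne^\rho$. Together with the third and $Z_2\ge0$, this forces $\hat a_2>\hat a_1$.

The first event has probability $\exp(-(1+o(1))\log^2n/b)$, because $U$ has variance $b/2$. The second has a fixed positive probability. The third has probability at least $1/2$ by Markov's inequality. Multiplying these proves the claim. ∎

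*Proof of Proposition 7.* We use the following form of Hoeffding's (1963) inequality: if $X_1,\dots,X_n$ are i.i.d. in $[-B,B]$ with mean $\mu>0$, then $\Pr(\sum_jX_j\le0)\le e^{-n\mu^2/(2B^2)}$.

The score of segment $l$ is now $\frac1n\sum_jW_l(\omega_j)$, where

$$
W_l(\omega):=\frac1c\sum_{i\in I_l}e^{(\|q'\|^2+\|k_i'\|^2)/2}\cos\big(\omega^\top(q'-k_i')\big).
$$

We have $|W_l|\le e^\rho$, and the identity $\mathbb E\cos(\omega^\top u)=e^{-\|u\|^2/2}$ gives $\mathbb EW_l=za_l/c$. The keys sum to zero, so $z\ge c^2$ by Jensen's inequality. Hence $\mathbb E(W_1-W_l)\ge c\Delta$ for $l\ge2$.

Apply Hoeffding's inequality to $W_1-W_l$ with $B=2e^\rho$. Under (1), segment $l$ ties or beats segment 1 with probability at most $\exp(-nc^2\Delta^2/(8e^{2\rho}))\le e^{-L}$. Summing over $l\ge2$ gives $\delta/2$. ∎
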